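# Total Time in Transition for Nash Equilibrium Learning in Population Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study population games in which an agent switching from strategy $i$ to strategy $j$ leaves the game for a travel time $d_{ij}$, where $d$ is a known metric on $n$ strategies. We ask how much total time per agent a continuum population must spend in transition to converge to a Nash equilibrium of an unknown Lipschitz contractive game. Under the Smith protocol with small revision rates, this time can be infinite however the rate is tuned. We give an algorithm, based on the common payoff history, for which it is always finite. For every metric, the optimal worst-case value equals $\max_r r\sqrt{N(r)}$ up to a factor $O(\log^2 n)$. Here $N(r)$ is the largest number of strategies at mutual distance at least $r$, and $r$ is at most the diameter. We also identify a sharp threshold at dimension two. If $N(r)$ grows with an exponent below two, a constant multiple of the longest single trip suffices, regardless of $n$. On planar grids, no scheme has this property.

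## I. Introduction

Suppose that a large team of robots must divide itself among tasks at different locations, and that the payoff of each task depends on how the team is divided. The robots learn a good allocation by trying allocations and observing payoffs. Every trial requires some of them to travel, and a traveling robot does no work [1], [2].

Park [3] formulated this situation as a population game [4] with transition delays. He showed that a suitably decreasing revision rate makes the Smith dynamics converge to the Nash equilibrium set of a contractive game. The portion of the population in transition then tends to zero. The working time lost by the team is the *integral* of this portion, and convergence does not bound it. We show that it can be infinite with only three strategies.

Our main contribution is to determine how much of this loss is unavoidable and how it depends on the geometry of the delays. Let $\Delta$ be the longest delay and let $N(r)$ be the largest number of strategies whose mutual delays are at least $r$. For known metric delays and Lipschitz contractive games, we prove the following.

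- A single algorithm converges to a Nash equilibrium in every such game, with a finite total time in transition. The bound depends only on the delays. It is within $O(\log^2 n)$ of the lower bound $\frac18\max_{r\le\Delta} r\sqrt{N(r)}$, which holds for all causal convergent schemes, including centralized and randomized ones.
- If $N(r)\le A(\Delta/r)^D$ with $D<2$, a total time $C_{A,D}\Delta$ suffices for any number of strategies. This covers the delays $d_{ij}=|i-j|$ simulated in [3]. The statement fails at $D=2$, since square grids require at least a constant times $\Delta\sqrt{\log n}$.

Earlier work differs from ours in three respects.

**(i)** Studies of delayed payoffs [5], estimated payoffs [6] and non-exponential revision clocks [7] establish convergence, as does [3], without optimizing the total travel.

**(ii)** Path length bounds in optimization [8] concern particular methods, such as gradient flow, whereas a contractive game need not have a potential.

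**(iii)** Our algorithm uses *nested convex body chasing* [9]. Nearly optimal competitive ratios for $\ell_p$ norms were obtained in [10] and optimal ones in [11]; see [12] for finite-horizon movement bounds. Those ratios are at least of order the square root of the dimension, so they cannot give a bound independent of $n$. We prove a chasing bound that depends on an effective dimension and holds for infinitely many requests (Lemma 1).

Section II states the problem. Section III presents the algorithm and the main theorems, Section IV gives examples, and Section V concludes. All proofs are in the Appendix.

*Notation:* $|\cdot|$ is the Euclidean norm and $[s]_+=\max\{s,0\}$. The letters $C,c$ denote positive constants, which are absolute unless stated otherwise.

## II. Problem Description

### A. Population Games with Transition Delays

A unit mass of agents chooses among $n\ge2$ strategies. Let

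$$\mathbb X=\Big\{x\in\mathbb R^n_+:\sum_i x_i=1\Big\},\qquad \mathbb X^{\rm ext}=\Big\{x\in\mathbb R^n_+:\sum_i x_i\le1\Big\}.$$

**Definition 1.** A game $\mathcal F:\mathbb X^{\rm ext}\to\mathbb R^n$ is *admissible* if it is Lipschitz and *contractive*, that is,

$$(w-z)^T(\mathcal F(w)-\mathcal F(z))\le0\qquad\forall w,z\in\mathbb X.$$

A point $z^*\in\mathbb X$ is a *Nash equilibrium* if $(z^*-z)^T\mathcal F(z^*)\ge0$ for all $z\in\mathbb X$. The nonempty set of these points is denoted by $\mathbb{NE}(\mathcal F)$.

**Assumption 1.** The delays $d_{ij}$ form a metric on $\{1,\dots,n\}$. We write $\Delta=\max_{i,j}d_{ij}$.

Let $Q_{ij}(t)$ be the mass that has left $i$ for $j\ne i$ by time $t$. It is continuous, nondecreasing, and zero for $t\le0$. Starting from $x(0)\in\mathbb X$, define

$$y_i(t)=\sum_j\big(Q_{ji}(t)-Q_{ji}(t-d_{ji})\big),\qquad z_i(t)=x_i(0)+\sum_j\big(Q_{ji}(t)-Q_{ij}(t)\big).$$

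Thus $y_i$ is the mass traveling to $i$, and $x=z-y$ describes the agents in the game. The payoff vector is $p(t)=\mathcal F(x(t))$. The *total time in transition* per agent is

$$T=\int_0^\infty\sum_i y_i(t)\,dt=\sum_{i,j}d_{ij}Q_{ij}(\infty).\tag{1}$$

### B. Revision Schemes

**Definition 2.** A *revision scheme* assigns flows $Q$, with $x(t)\ge0$, to each game, initial state and random seed. It must be causal in the following sense. Fix the initial state and the seed, and let $x(\cdot)$ be the trajectory in the game $\mathcal F$. If $\mathcal F'(x(s))=\mathcal F(x(s))$ for all $s<t$, then $\mathcal F'$ produces the same flows on $[0,t]$.

The scheme is *convergent* if $\operatorname{dist}(x(t),\mathbb{NE}(\mathcal F))\to0$ almost surely, for every admissible game and initial state.

The unavoidable time in transition is

$$T^*(d)=\inf_{\text{convergent schemes}}\ \sup_{\mathcal F,\,x(0)}\ \mathbb E\,T.$$

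For $p\in\mathbb R^n$ and $v\in\mathbb R^n$ with $\sum_iv_i=0$, let

$$\|p\|_*=\max_{i\ne j}\frac{|p_i-p_j|}{d_{ij}},\qquad \|v\|_d=\max_{\|p\|_*\le1}p^Tv.$$

By Kantorovich duality, $\|a'-a\|_d$ is the minimum of $\sum_{i,j}\pi_{ij}d_{ij}$ over couplings $\pi$ of $a,a'\in\mathbb X$.

To *move the population* from $a$ to $a'$, we take an optimal coupling, send mass $\pi_{ij}$ from $i$ to $j$ during one unit of time, and wait $\Delta$ further units. This adds exactly $\|a'-a\|_d$ to $T$.

### C. The Effect of Tuning the Revision Rate

The model of [3] is the Smith protocol

$$\dot Q_{ij}(t)=\lambda(t)\,x_i(t)\,[p_j(t)-p_i(t)]_+,\tag{2}$$

with its normalizing constant absorbed into the revision rate $\lambda$.

**Proposition 1.** Consider the Rock-Paper-Scissors game $\mathcal F(x)=(x_3-x_2,\ x_1-x_3,\ x_2-x_1)$ with unit delays and equilibrium $x^*=(\frac13,\frac13,\frac13)$. There is $\bar\lambda>0$ with the following property. For every measurable $\lambda(t)\in[0,\bar\lambda]$ and every $x(0)\ne x^*$, if the solution of (2) converges to $x^*$, then $T=\infty$.

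This applies to the algorithm of [3] whenever its initial rate is at most $\bar\lambda$. It leads to the following problem.

---

**Problem 1.** Design a convergent scheme with finite total time in transition, and determine how $T^*(d)$ depends on the delays.

---

## III. Reducing the Time in Transition

The algorithm maintains a shrinking convex set that contains $\mathbb{NE}(\mathcal F)$, together with a target point in that set. A *selection rule* receives nonempty compact convex sets $K_0\supseteq K_1\supseteq\cdots$ one at a time. It outputs $a_k\in K_k$ before seeing $K_{k+1}$.

**Lemma 1.** Let $K_0$ lie in a finite-dimensional Euclidean space. Let $\Gamma\succeq I$ be a symmetric matrix with $\operatorname{tr}\Gamma^{-b}\le M$, where $b,M\ge1$. Put $W=\mathbb E\max_{v\in K_0}G^Tv$ for $G\sim\mathcal N(0,\Gamma)$. There is a deterministic selection rule such that, for every nested sequence,

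$$\sum_{k\ge0}|a_{k+1}-a_k|\le C_b\,W\sqrt{\log(2M)}.$$

The ambient dimension does not appear in this bound. The proof starts from the Steiner point estimate of [10], which loses a factor that grows with the number of requests. We remove that dependence by enlarging the covariance adaptively and by canceling small fluctuations with shifts of the Gaussian mean.

**Lemma 2.** For $K_0=\mathbb X$ there is a selection rule with $\sum_k\|a_{k+1}-a_k\|_d\le\Lambda$, where

$$\Lambda=C\log n\int_0^\Delta\sqrt{N(r)}\,dr.$$

If $N(r)\le A(\Delta/r)^D$ for all $0<r\le\Delta$, with $0\le D<2$, there is also a rule with $\Lambda=C_{A,D}\Delta$.

---

**Algorithm 1.** Fix a rule from Lemma 2, and set $K_0=\mathbb X$ and $\sigma=\Delta$. In round $k=0,1,\dots$:

1. Obtain $a_k\in K_k$ from the rule, move the population there, and observe $p_k=\mathcal F(a_k)$. If $a_k$ is a Nash equilibrium, stop.
2. Choose
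$$w_k\in\arg\max_{w\in\mathbb X}\Big\{p_k^T(w-a_k)-\frac{\|p_k\|_*}{\sigma}\|w-a_k\|_d^2\Big\}\tag{3}$$
and put $\rho_k=\|w_k-a_k\|_d$. Move the population to $w_k$, observe $\mathcal F(w_k)$, and move it back.
3. Let $H_k=\{z\in\mathbb X:\mathcal F(w_k)^T(z-w_k)\ge0\}$. If every $z\in H_k$ satisfies $\|z-a_k\|_d>\rho_k/2$, the round *succeeds* and $K_{k+1}=K_k\cap H_k$. Otherwise, set $K_{k+1}=K_k$ and halve $\sigma$.

---

**Remark 1 (Role of the trial point).** The half-space obtained from $\mathcal F(a_k)$ contains $a_k$, so it forces no progress. Obtaining a strict separation from a trial point is a known device for variational inequalities [13]. The test in step 3 also ensures that the cost of a successful trial is comparable to the movement it forces.

**Remark 2 (Information).** The algorithm uses the delays, the initial state and the payoff history. It needs no Lipschitz constant. Agents that share this information can compute the same couplings and draw their destinations independently. We make no claim about computational cost or speed of convergence.

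### A. Convergence and Optimality

Define

$$\omega(d)=\max_{0<r\le\Delta}r\sqrt{N(r)}.$$

**Theorem 1.** Under Assumption 1, Algorithm 1 makes $x(t)$ converge to a single Nash equilibrium in every admissible game, with $T<\infty$. Moreover,

$$\frac{\omega(d)}8\le T^*(d)\le C\log n\int_0^\Delta\sqrt{N(r)}\,dr\le C'\omega(d)\log^2n.$$

**Theorem 2.** Under Assumption 1, suppose that $N(r)\le A(\Delta/r)^D$ for all $0<r\le\Delta$, with $0\le D<2$. Then

$$\Delta/8\le T^*(d)\le C_{A,D}\,\Delta.$$

The restriction $D<2$ is sharp. The square grids $\{1,\dots,q\}^2$ with the $\ell_1$ metric satisfy the packing bound with $D=2$ and an absolute constant $A$, and they have

$$T^*(d)\ge\frac{\Delta\sqrt{\log n}}{16\pi}.$$

The theorems follow from Lemma 2 and the next two lemmas.

**Lemma 3.** If the selection rule has total movement at most $\Lambda$, then Algorithm 1 has $T\le5(\Lambda+\Delta)$ in every admissible game, and $x(t)$ converges to a Nash equilibrium.

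**Lemma 4.** Let $\mu\in\mathbb X$ be invariant under an involution $i\mapsto\bar i$ of its support. Let $\phi_1,\dots,\phi_m\in\mathbb R^n$ be orthonormal in $L^2(\mu)$, with $\phi_l(\bar i)=-\phi_l(i)$ on that support. Then

$$T^*(d)\ge\frac12\Big(\sum_{l=1}^m\|\phi_l\|_*^{-2}\Big)^{1/2}.$$

This holds even if the games are restricted to smooth ones that have a concave potential on $\mathbb X$.

## IV. Examples

The following bounds hold up to constants, which may depend on $D$.

| Delays | Lower bound on $T^*/\Delta$ | Upper bound on $T^*/\Delta$ |
|---|---|---|
| Any $n$ points on a line | $1$ | $1$ |
| Square grid | $\sqrt{\log n}$ | $\log^2n$ |
| Grid $\{1,\dots,q\}^D$, $D\ge3$ | $n^{1/2-1/D}$ | $n^{1/2-1/D}\log n$ |
| All delays equal | $\sqrt n$ | $\sqrt n\log n$ |

On a line, $N(r)\le2\Delta/r$, so Theorem 2 applies. On a grid with the $\ell_1$ metric, $\Delta=D(q-1)$, $N(1)=n$, and a volume comparison gives $N(r)\le\min\{n,C_D(\Delta/r)^D\}$. With equal delays, $N(r)=n$ for all $r\le\Delta$. Substituting these values into Theorems 1 and 2 gives the remaining entries.

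Thus robots along a corridor can learn an exact equilibrium with an average total travel of a bounded number of corridor lengths, however many stations there are. On a square floor with increasingly dense stations, no such guarantee is possible. Dimension two is also critical in random matching [14], although our proofs do not use that result.

## V. Conclusions

For metric delays and Lipschitz contractive games, we determined the unavoidable time in transition up to a factor $O(\log^2n)$. We also showed that dimension two is the threshold for a bound independent of the number of strategies.

The exact order on planar grids remains open. It also remains open whether these bounds can be attained by a computationally simple protocol, and what their counterparts are for finitely many agents.

## Appendix

### A. Proof of Proposition 1

Write $\mathcal F(x)=Sx$, where $S^T=-S$ and $Sx^*=0$. Let $I_t=[\max\{t-1,0\},t]$. By (2),

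$$|\dot p(t)|\le C\bar\lambda\max_{s\in I_t}|p(s)|,$$

and $p(0)\ne0$. As long as $\max_{I_t}|p|\le2|p(t)|$, we have $|\dot p|\le2C\bar\lambda|p|$. For small $\bar\lambda$ this keeps the ratio strictly below $2$, so both bounds hold for all $t$. Hence $p$ never vanishes, and

$$|p(s)-p(t)|\le C\bar\lambda|p(t)|\quad(s\in I_t),\qquad |y(t)|\le C\bar\lambda|p(t)|.\tag{4}$$

Put $e=z-x^*$. Since $p=S(e-y)$, for small $\bar\lambda$ we have $e\ne0$ and $|y|\le|e|$. Skew symmetry gives $e^Tp=y^Tp$. Since $\sum_ip_i=0$, (2) gives $\dot e=\lambda\big(p+O(|e||p|)\big)$.

If $p_1\ge p_2\ge p_3$ sum to zero, then

$$\sum_{i,j}p_i[p_i-p_j]_+=3p_1^2+p_2(p_2-p_3)\ge\tfrac52p_1^2\ge\tfrac13|p|^2.$$

Suppose $x(t)\to x^*$. This inequality and (4) show that, for small $\bar\lambda$ and large $t$,

$$y(t)^Tp(t)=\int_{t-1}^t\lambda(s)\sum_{i,j}x_j(s)[p_i(s)-p_j(s)]_+\,p_i(t)\,ds\ge0.$$

Therefore $\frac d{dt}\log|e|\ge-C\lambda|p|$ for large $t$. As $e\to0$, it follows that $\int_0^\infty\lambda|p|\,dt=\infty$. Near $x^*$ the total departure rate is at least $c\lambda|p|$, so $T=\infty$. ∎

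### B. Proof of Lemma 1

We may assume that $K_0$ is not a point, so $W>0$. Replace $K_k$ by its closed $2^{-k}\epsilon$-neighborhood, where $\epsilon\le W$ is so small that $W$ at most doubles. Projecting the outputs back onto the original sets adds at most $4\epsilon$ to the movement. We may therefore assume that every $K_k$ has nonempty interior. After scaling and translating, assume also that $W=1$ and $0\in K_0$.

Constants in this proof depend only on $b$. Set

$$\beta=4b+7,\qquad\eta=\frac1{8\beta+4}.$$

The rule maintains a pair $(K,\Sigma)$, initially $(K_0,\Gamma)$. Define

$$h_K(u)=\max_{v\in K}u^Tv,\qquad\Phi(u)=\mathbb E\,h_K(u+G),\qquad|u|_\Sigma=|\Sigma^{-1/2}u|,$$

where $G\sim\mathcal N(0,\Sigma)$. The function $\Phi$ is smooth and convex, and $\nabla\Phi(u)\in K$ for every $u$. For $v,w\in K$,

$$\Phi(0)\ge\mathbb E\max\{G^Tv,G^Tw\}=\frac{|\Sigma^{1/2}(v-w)|}{\sqrt{2\pi}}.\tag{5}$$

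In particular, $\Phi(0)\ge0$, and $K_0$ lies in the ball of radius $\sqrt{2\pi}$. We also use the Gaussian shift formula, in which $Z_u$ is the likelihood ratio:

$$\mathbb E\,\psi(u+G)=\mathbb E[\psi(G)Z_u],\qquad\|Z_u\|_{L^s}=e^{(s-1)|u|_\Sigma^2/2}.\tag{6}$$

**Step 1: Adapting the covariance.** On receiving $K_k$, set $K=K_k$. Then, as long as there are $u,\theta$ with

$$|u|_\Sigma\le1,\qquad|\theta|_\Sigma=\tfrac14,\qquad\theta^T\nabla^2\Phi(u)\theta<c_0M^{-2}|\theta|^{-\beta},\tag{7}$$

replace $\Sigma$ by $\Sigma+\theta\theta^T$. Note that $|\theta|\ge\frac14$, because $\Sigma\succeq I$. We claim that, for small $c_0$, the updates of all rounds together increase $\Phi(0)$ by at most $1$.

Consider one update. Let $G'\sim\mathcal N(0,\Sigma/2)$, and let $\psi(v)$ be the second derivative of $\mathbb E\,h_K(v+G')$ in the direction $\theta$. Convexity and Gaussian integration by parts give

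$$0\le\psi(v)=\mathbb E\big[\theta^T\nabla h_K(v+G')\cdot2\theta^T\Sigma^{-1}G'\big]\le|\theta|.$$

Put $\kappa(v)=\theta^T\nabla^2\Phi(v)\theta=\mathbb E\,\psi(v+G')$. Applying (6) to $G'$ and using the Cauchy–Schwarz inequality,

$$\kappa(s\theta)\le\sqrt{|\theta|\kappa(u)}\;e^{|s\theta-u|_\Sigma^2}\le\sqrt{|\theta|\kappa(u)}\;e^{2+s^2/8}.$$

Let $\zeta$ be standard normal. By Taylor's formula, the update increases $\Phi(0)$ by

$$\mathbb E\,\Phi(\zeta\theta)-\Phi(0)\le\tfrac12\mathbb E\big[\zeta^2e^{2+\zeta^2/8}\big]\sqrt{|\theta|\kappa(u)}\le6\sqrt{c_0}\,M^{-1}|\theta|^{-2b-3}.\tag{8}$$

We count the updates by a standard determinant argument. Take any $q$ updates with $|\theta|\le R$, and let $U$ be the sum of their matrices $\theta\theta^T$. Add these matrices to $\Gamma$ in their order of occurrence. Each addition multiplies the determinant by at least $17/16$, because the preceding partial sum is at most the covariance used in (7).

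Work in an eigenbasis of $\Gamma$, with eigenvalues $\gamma_i\ge1$. The number $m$ of eigenvalues below $40R^2$ is at most $M(40R^2)^b$. Hadamard's inequality, the bound $\log(1+s)\le\min\{s,\sqrt s\}$, and $\operatorname{tr}U\le qR^2$ give

$$q\log\tfrac{17}{16}\le\sum_i\log\Big(1+\frac{U_{ii}}{\gamma_i}\Big)\le R\sqrt{mq}+\frac q{40}.$$

Hence $q\le800mR^2\le CMR^{2b+2}$.

By (8), the updates with $R/2\le|\theta|<R$ contribute at most $C\sqrt{c_0}/R$. Summing over $R=\frac12,1,2,\dots$ proves the claim for small $c_0$.

Shrinking $K$ cannot increase $\Phi(0)$, so $\Phi(0)\le2$ at all times. Since $K_k$ contains a ball, (5) bounds $\Sigma$ during round $k$. Each update multiplies $\det\Sigma$ by $17/16$, so the round ends after finitely many updates.

Let $\Sigma_k$ and $\Phi_k$ be the values at the end of round $k$. Let $\tau_k$ be the sum of the absolute changes of $\Phi(0)$ up to that time. Then

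$$0\le\tau_0\le\tau_1\le\dots\le3.$$

**Step 2: Comparing two rounds.** Fix $f\le k$. Let $G\sim\mathcal N(0,\Sigma_f)$ and $G''\sim\mathcal N(0,\Sigma_k-\Sigma_f)$, and put

$$\chi(v)=\mathbb E\,h_{K_k}(v+G'')-h_{K_f}(v).$$

Then $\Phi_k(u)-\Phi_f(u)=\mathbb E\,\chi(u+G)$.

The function $\chi$ is a telescoping sum over the intervening changes of $K$ and $\Sigma$. A change of $K$ contributes a nonpositive function. A change of $\Sigma$ contributes a nonnegative function, by Jensen's inequality. The mean of each term at $G$ is the corresponding change of $\Phi(0)$. Thus

$$\mathbb E|\chi(G)|\le\tau_k-\tau_f.$$

Also, $\nabla\chi\in K_f-K_f$ almost everywhere. By (5), the map $g\mapsto\chi(\Sigma_f^{1/2}g)$ is $6$-Lipschitz. The Gaussian Poincaré inequality then gives $\|\chi(G)\|_{L^2}\le\sqrt{36+9}<7$.

Apply (6) and Hölder's inequality, with exponents $\frac1{1-\eta},\frac2\eta,\frac2\eta$, to the product $|\chi|^{1-\eta}|\chi|^\eta Z_u$. This yields

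$$|\Phi_k(u)-\Phi_f(u)|\le7e^{1/\eta}(\tau_k-\tau_f)^{1-\eta}\qquad\text{if }|u|_{\Sigma_f}\le1.\tag{9}$$

Moreover, $\nabla\Phi_k(0)-\nabla\Phi_f(0)=\mathbb E[\chi(G)\Sigma_f^{-1}G]$. The component of $\Sigma_f^{-1}G$ along any unit vector is Gaussian with variance at most $1$. Split the expectation according to whether this component exceeds $R$ in absolute value, and use Cauchy–Schwarz on the tail. For every $R>0$,

$$|\nabla\Phi_k(0)-\nabla\Phi_f(0)|\le R(\tau_k-\tau_f)+14e^{-R^2/8}.\tag{10}$$

**Step 3: Canceling a small change.** Let $\delta_0=c_1M^{-8}$, with $c_1$ small. Suppose that $\tau_k-\tau_f\le\delta$, where $0<\delta\le\delta_0$, and that $|u|_{\Sigma_f}\le\frac12$. We claim that there is $v$ with

$$|v|_{\Sigma_f}\le\delta^\eta,\qquad|\nabla\Phi_k(u+v)-\nabla\Phi_f(u)|\le\delta^{1+\eta}.\tag{11}$$

Take $c_1$ small enough that $\delta_0^\eta\le\frac12$. On the ellipsoid $|v|_{\Sigma_f}\le\delta^\eta$, minimize the convex function

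$$\Psi(v)=\Phi_k(u+v)-\nabla\Phi_f(u)^Tv+\delta^{1+\eta}|v|.$$

A boundary point has the form $v=4\delta^\eta\theta$ with $|\theta|_{\Sigma_f}=\frac14$. No pair satisfies (7) at the end of round $f$. Together with (9), this gives

$$\Psi(v)-\Psi(0)\ge8c_0M^{-2}\delta^{2\eta}|\theta|^{-\beta}+4\delta^{1+2\eta}|\theta|-14e^{1/\eta}\delta^{1-\eta}.$$

If $|\theta|\ge\delta^{-4\eta}$, the second term is at least $4\delta^{1-2\eta}$. Otherwise, the first term is at least $8c_0M^{-2}\delta^{1/2}$. Since $\eta<\frac14$, the right side is positive in both cases when $c_1$ is small.

The minimizer is therefore interior, and the condition $0\in\partial\Psi(v)$ gives (11).

**Step 4: The selection rule.** Let $\delta_j=2^{-j}\delta_0$, and decrease $c_1$ so that $\sum_{j\ge0}\delta_j^\eta\le\frac12$. For round $k$, define

$$f_j=f_j(k)=\min\{f:\lfloor\tau_f/\delta_j\rfloor=\lfloor\tau_k/\delta_j\rfloor\}.$$

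Then $f_0\le f_1\le\dots\le k$ and $\tau_k-\tau_{f_j}<\delta_j$.

Set $u_0=0$. Given $u_j$, apply (11) to the rounds $f_j\le f_{j+1}$ with $\delta=\delta_j$, and put $u_{j+1}=u_j+v$. Choices are made by a fixed deterministic rule. The norms $|\cdot|_\Sigma$ decrease as $\Sigma$ grows, so $|u_j|_{\Sigma_{f_j}}\le\frac12$ for all $j$, as (11) requires.

The points $a_k^j=\nabla\Phi_{f_j}(u_j)$ satisfy

$$|a_k^{j+1}-a_k^j|\le\delta_j^{1+\eta},\qquad\operatorname{dist}(a_k^j,K_k)\le\delta_j^{1+\eta}.$$

The second inequality is (11) for the rounds $f_j\le k$. Hence $a_k=\lim_ja_k^j$ exists, belongs to $K_k$, and depends only on $K_0,\dots,K_k$.

The index $f_j(k)$ determines $f_0(k),\dots,f_j(k)$, and therefore $a_k^0,\dots,a_k^j$. As $k$ increases, it changes at most $3/\delta_j$ times. The sequence $k\mapsto a_k^{j+1}-a_k^j$ thus has total movement at most

$$\frac3{\delta_{j+1}}\cdot2\delta_j^{1+\eta}=12\delta_j^\eta.$$

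By (10) with $R=\sqrt{8\log(1/\delta_0)}$, the sequence $k\mapsto a_k^0$ has total movement at most $3R+42$. Altogether,

$$\sum_k|a_{k+1}-a_k|\le3R+48\le C_b\sqrt{\log(2M)}.\qquad∎$$

### C. Proof of Lemma 2

We use the standard multiscale bound on transport cost, which goes back to [15]. By scaling, assume $\Delta=1$.

Let $r_k=2^{-k}$ and $N_k=N(r_k)$, and let $L$ be the first index with $N_L=n$. For $0\le k\le L$, choose an $r_k$-separated set $V_k$ of size $N_k$. Let $V_{-1}$ be a single strategy. Give each point of $V_k$ a nearest point of $V_{k-1}$ as its parent. By maximality, the parent is within distance $2r_k$.

For $v\in\mathbb R^n$, let $P_kv\in\mathbb R^{V_k}$ list the sums of $v$ over the descendants in $V_L$ of each point of $V_k$. Put

$$\alpha_k=r_k\sqrt{N_k},\qquad\alpha=\sum_{k=0}^L\alpha_k,\qquad Jv=(\sqrt{\alpha_k}\,P_kv)_{k=0}^L.$$

The map $J$ is injective, since $P_L$ is the identity. Write any $p$ with $\|p\|_*\le1$ as its value at the root plus its increments along the tree. For $\sum_iv_i=0$, this gives

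$$\|v\|_d\le\sum_k2r_k\|P_kv\|_1\le2\sum_k\alpha_k|P_kv|\le2\sqrt\alpha\,|Jv|.\tag{12}$$

We apply Lemma 1 to the images of the sets under $J$. We use the fact that the maximum of $m$ centered Gaussians, each with variance at most $s^2$, has mean at most $s\sqrt{2\log m}$.

For the first claim, work in the range of $J$ with $\Gamma=I$, $b=1$ and $M=n$. Each vertex of $J\mathbb X$ has squared norm $\alpha$, so $W\le\sqrt{2\alpha\log n}$. By (12), the movement is at most $C\alpha\log n$. Since $N$ is nonincreasing, $\alpha\le2\int_0^1\sqrt{N(r)}\,dr$.

For the second claim, put $\nu=1-D/2>0$. Then $\alpha_k\le\sqrt A\,2^{-k\nu}$, so $\alpha\le C_{A,D}$. Work in $\bigoplus_k\mathbb R^{V_k}$, let $\Gamma$ equal $2^{k\nu/2}I$ on the $k$th summand, and take $b=6/\nu$. Then

$$\operatorname{tr}\Gamma^{-b}=\sum_kN_k2^{-3k}\le2A,\qquad W\le\sum_k2^{k\nu/4}\sqrt{2\alpha_k\log N_k}\le C_{A,D}.$$

Lemma 1 and (12) complete the proof. ∎

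### D. Proof of Lemma 3

For $z^*\in\mathbb{NE}(\mathcal F)$, contractivity gives

$$\mathcal F(w_k)^T(z^*-w_k)\ge\mathcal F(z^*)^T(z^*-w_k)\ge0.$$

Hence every $K_k$ contains $\mathbb{NE}(\mathcal F)$ and is nonempty.

Let $m_k=\|p_k\|_*/\sigma$ be the coefficient in (3). If $a_k$ is not an equilibrium, the maximum in (3) is positive. Therefore $\rho_k>0$ and $m_k\rho_k^2\le\|p_k\|_*\rho_k$, which gives $\rho_k\le\sigma$.

The radii of the unsuccessful rounds thus sum to at most $2\Delta$. In a successful round, $\rho_k<2\|a_{k+1}-a_k\|_d$. It follows that

$$\sum_k\rho_k\le2\Lambda+2\Delta,\qquad T\le\Delta+\Lambda+2\sum_k\rho_k\le5(\Lambda+\Delta).\tag{13}$$

If the algorithm stops, we are done. Otherwise, (1) and (13) show that every $Q_{ij}$ is bounded. Hence $y(t)\to0$, and $x(t)$ converges to $a^*=\lim_ka_k$.

Choose $B>0$ with $\|\mathcal F(w)-\mathcal F(a)\|_*\le B\|w-a\|_d$ on $\mathbb X$. If $z\in\mathbb X$ and $\|z-a_k\|_d\le\rho_k/2$, optimality in (3) gives $p_k^T(z-w_k)\le-\frac34m_k\rho_k^2$. Consequently,

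$$\mathcal F(w_k)^T(z-w_k)\le\big(-\tfrac34m_k+\tfrac32B\big)\rho_k^2.$$

So every round with $m_k\ge3B$ succeeds.

Suppose that $a^*$ is not an equilibrium. Then there are $z\in\mathbb X$ and $g>0$ with $p_k^T(z-a_k)\ge g$ for all large $k$. In particular, $\|p_k\|_*\ge g/\Delta$ for these $k$. Hence $\sigma$ is halved only finitely often, and $m_k$ is bounded.

Test (3) with $w=a_k+s(z-a_k)$ for a small fixed $s>0$. This shows that the maximum in (3) stays bounded away from zero. Since the maximum is at most $\|p_k\|_*\rho_k$, the radii $\rho_k$ also stay bounded away from zero. This contradicts (13). ∎

### E. Proof of Lemma 4

We construct games that reveal a sequence of signs one at a time, in the spirit of the resisting oracles of [16].

**The constraints.** Choose $\gamma_l>0$ proportional to $1/\|\phi_l\|_*$ with $\sum_l\gamma_l^2=1$. Put $\ell_l=\phi_l/\gamma_l$ and $Lx=(\ell_l^Tx)_{l=1}^m$. For $s\in\{\pm1\}^m$, define

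$$v=\sum_l\gamma_ls_l\phi_l,\qquad x_i^s=\mu_i\big(v_i+|v_i|+1-\|v\|_{L^1(\mu)}\big).$$

We have $\|v\|_{L^1(\mu)}\le\|v\|_{L^2(\mu)}=1$. Under the involution, $v$ is odd and $|v|$ is even. Therefore $x^s\in\mathbb X$ and $Lx^s=s$.

**The games.** Let $\epsilon_l=48^{-l}$, and define the convex function

$$g_s(u)=\max\Big\{0,\ \max_l\epsilon_l\big(|u_l-s_l|-\tfrac18\big),\ \max_l\epsilon_l\big(2|u_l|-4\big)\Big\}.$$

Let $\tilde g_s$ be its convolution with a fixed smooth symmetric probability density supported in $[-\frac18,\frac18]^m$. Then $\tilde g_s$ is smooth and convex, $\tilde g_s\ge g_s\ge0$, and $\tilde g_s(s)=0$.

Fix a smooth function $\xi\ge0$ with $\xi(0)=1$ and $\xi(t)=0$ for $t\ge1/(8\max_l\|\ell_l\|_\infty)$. Set

$$\mathcal F_s(x)=-\xi\Big(1-\sum_ix_i\Big)L^T\nabla\tilde g_s(Lx).$$

The factor $\xi$ prevents a scheme from gathering information cheaply by sending many agents on short trips.

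On $\mathbb X$, this game has the concave potential $-\tilde g_s(Lx)$, so it is admissible. Its equilibria are the minimizers of $\tilde g_s(Lx)$ on $\mathbb X$. The minimum is zero, attained at $x^s$, so every equilibrium satisfies $\|Lx-s\|_\infty\le\frac18$.

**What the payoffs reveal.** Suppose that $|u_j-s_j|\ge\frac14$. For $l>j$,

$$\epsilon_l|u_l-s_l|\le\max\{6\epsilon_l,\ \epsilon_l(2|u_l|-4)\},\qquad6\epsilon_l\le\epsilon_j\big(|u_j-s_j|-\tfrac18\big).$$

Thus $g_s(u)$ does not depend on $s_{j+1},\dots,s_m$.

Now suppose that $|\ell_j^Tz(t)-s_j|>\frac12$. Either the factor $\xi$ vanishes, or $|\ell_j^Ty(t)|\le\frac18$ and hence $|\ell_j^Tx(t)-s_j|>\frac38$. In both cases, the value of $\mathcal F_s$ at $x(t)$ does not depend on $s_{j+1},\dots,s_m$.

**The cost.** Fix a convergent scheme, an initial state and a seed. Let $t_0=0$, and let $t_l$ be the first time at which $|\ell_j^Tz(t)-s_j|\le\frac12$ for all $j\le l$. These times are nondecreasing in $l$. They are finite for almost every seed, because $x(t)$ approaches $\mathbb{NE}(\mathcal F_s)\subseteq\mathbb X$ and hence $y(t)\to0$.

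Before $t_{l-1}$, the observed payoffs do not depend on $s_l,\dots,s_m$. By causality, neither do $t_{l-1}$ and $z(t_{l-1})$.

Draw $s$ uniformly at random. Then $\mathbb E|\ell_l^Tz(t_{l-1})-s_l|\ge1$, and so

$$\mathbb E\big|\ell_l^T\big(z(t_l)-z(t_{l-1})\big)\big|\ge\tfrac12.$$

On the other hand, the definition of $z$ gives

$$\big|\ell_l^T\big(z(t_l)-z(t_{l-1})\big)\big|\le\|\ell_l\|_*\sum_{i,j}d_{ij}\big(Q_{ij}(t_l)-Q_{ij}(t_{l-1})\big).$$

Summing over $l$ and averaging over the seed,

$$\mathbb E\,T\ge\frac12\sum_l\frac{\gamma_l}{\|\phi_l\|_*}=\frac12\Big(\sum_l\|\phi_l\|_*^{-2}\Big)^{1/2}.$$

At least one of the games $\mathcal F_s$ has expected cost this large. ∎

### F. Proof of Theorem 1

Convergence and the first upper bound follow from Lemmas 2 and 3. Since $N(r)\le n$ and $\omega(d)\ge\Delta$,

$$\int_0^\Delta\sqrt{N(r)}\,dr\le\Delta+\int_{\Delta/\sqrt n}^\Delta\frac{\omega(d)}r\,dr\le\omega(d)\big(1+\tfrac12\log n\big).$$

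This gives the second upper bound.

For the lower bound we use Hadamard matrices, as in [10]. Fix $0<r\le\Delta$, so that $N(r)\ge2$. Choose a power of two $m$ with $N(r)/4<m\le N(r)/2$. Label $2m$ strategies at mutual distance at least $r$ by $(a,\pm)$, $a=1,\dots,m$, and let $\mu$ be uniform on them.

Let $H$ be a Hadamard matrix of order $m$, and put $\phi_l(a,\pm)=\pm H_{la}$. These functions are orthonormal in $L^2(\mu)$, odd under the exchange of signs, and $(2/r)$-Lipschitz. Extend them to all strategies with the same Lipschitz constant. Lemma 4 gives

$$T^*(d)\ge\frac{r\sqrt m}4\ge\frac{r\sqrt{N(r)}}8.\qquad∎$$

### G. Proof of Theorem 2

For $D<2$, the upper bound follows from Lemmas 2 and 3. The lower bound follows from Theorem 1 and $\omega(d)\ge\Delta$.

On the square grid, the packing bound follows by comparing areas. Let $\mu$ be uniform, and use the involution $(i_1,i_2)\mapsto(q+1-i_1,i_2)$. For $1\le k_2\le k_1\le q-1$ with $k_1$ odd, put

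$$\phi_k(i)=2\cos\frac{\pi k_1(i_1-\frac12)}q\,\cos\frac{\pi k_2(i_2-\frac12)}q.$$

These functions belong to the discrete cosine basis, so they are orthonormal. They are odd under the involution, and $\|\phi_k\|_*\le2\pi k_1/q$. Hence

$$\sum_k\|\phi_k\|_*^{-2}\ge\frac{q^2}{4\pi^2}\sum_{\substack{k_1<q\\k_1\text{ odd}}}\frac1{k_1}\ge\frac{q^2\log q}{8\pi^2}.$$

Since $n=q^2$ and $\Delta<2q$, Lemma 4 gives $T^*(d)\ge\Delta\sqrt{\log n}/(16\pi)$. ∎
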